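\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\cyc}{cyc}
\DeclareMathOperator{\Fix}{Fix}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Sym}{\mathrm{S}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}

\title{A short proof that Haar distributed unitaries give\\
non-Hermitian quantum expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\cE$ be the average of the conjugations by $d\ge2$ independent Haar
distributed unitaries of dimension $N$. Timhadjelt proved that, in expectation,
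the modulus of the second eigenvalue of $\cE$ is at most $1/\sqrt d$ and its
second singular value is at most $2\sqrt{d-1}/d$, up to relative errors
$O(N^{-1/12}\ln N)$ that are uniform in $d$. We give a short proof of both
bounds, and reduce the errors to $O(N^{-1/2}\ln N)$ and $O(N^{-1/8}\ln N)$
respectively. The proof uses the Weingarten formula, a geometric series and
inclusion--exclusion, in place of the iteration of Schwinger--Dyson equations.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Notations for operators and permutations}

We write $[n]=\{1,\dots,n\}$ and equip $\mathrm M_N(\mathbb C)$ with the scalar
product $\Tr(AB^*)$. The eigenvalues and singular values of an operator $T$ are
listed with multiplicity, so that $|\lambda_1(T)|\ge|\lambda_2(T)|\ge\cdots$ and
$s_1(T)\ge s_2(T)\ge\cdots$. For a unitary $U$ we put $U^+=U$ and $U^-=U^*$.

For $\pi$ in the symmetric group $\Sym_n$, let $\cyc(\pi)$ be its number of
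cycles and $\Fix(\pi)$ its set of fixed points. The least number of
transpositions whose product is $\pi$ is $|\pi|:=n-\cyc(\pi)$. Hence
\[
\delta(\sigma,\tau):=|\sigma\tau^{-1}|
\]
is a distance on $\Sym_n$, invariant under inversion and under multiplication on
either side. A tuple $i=(i_1,\dots,i_n)$ is regarded as a function on $[n]$, so
that $(i\circ\sigma)_t=i_{\sigma(t)}$.

\subsection{Quantum expanders and previous results}

The average of $d$ unitary conjugations is a quantum channel which fixes the
identity. It is called a \emph{quantum expander} when its other eigenvalues, or
its other singular values, are bounded away from $1$ in modulus. For independent
Haar distributed unitaries, the reference values for these two notions are
\[
\rho_d:=\frac1{\sqrt d}\qquad\text{and}\qquad\sigma_d:=\frac{2\sqrt{d-1}}d .
\]

Hastings \cite{Has07} found the asymptotic spectral gap of the Hermitian model,
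in which each unitary comes with its inverse, by iterating Schwinger--Dyson
equations. As recorded in \cite[Section I.B]{HH09}, his work also gives
$|\lambda_2|\le\rho_d(1+O(N^{-1/6}\ln N))$ with high probability in the
non-Hermitian model. Timhadjelt \cite[Theorems 1.6 and 1.9]{Tim24} carried out
this method in detail for the non-Hermitian model. She obtained both upper
bounds $\rho_d$ and $\sigma_d$, with a relative error $O(N^{-1/12}\ln N)$ that
does not depend on $d$. These are the two theorems we reprove.

Other methods give related statements. Pisier \cite{Pis12} has a short proof by
comparison with Gaussian matrices, which loses a constant factor. Lancien
\cite{Lan24} obtains $s_2\le(2+o(1))/\sqrt d$ for unitary $2$-designs when
$(\ln N)^4\ll d\ll N^2$. For fixed $d$, the asymptotic bounds $\rho_d$ and
$\sigma_d$ follow from the much more general strong convergence theorem of
Bordenave and Collins \cite{BC24}, which was later extended by the polynomial
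method \cite{MS24,CGH24}.

\subsection{Model and main theorem}

Let $N\ge2$, and let $U(1),U(2),\dots$ be independent Haar distributed
$N\times N$ unitary matrices. We study the channel
\[
\cE(M):=\frac1d\sum_{s=1}^dU(s)^*MU(s),\qquad M\in\mathrm M_N(\mathbb C).
\]
No relation between $d$ and $N$ is assumed, and $c$ denotes a numerical
constant.

\begin{thm}\label{thm:eig}
For all $N\ge2$, $d\ge1$ and all integers $1\le m\le\max(1,\frac12N^{1/2})$,
\begin{equation}\label{eq:eigmoment}
\EE\big(s_2(\cE^m)^2\big)\le5N^7\rho_d^{2m}.
\end{equation}
In particular, for $m=\lfloor N^{1/12}\rfloor$,
\begin{equation}\label{eq:eigrate}
\EE\big(|\lambda_2(\cE)|\big)\le\Big(\EE\big(s_2(\cE^m)^2\big)\Big)^{1/2m}
\le\rho_d\Big(1+c\,\frac{\ln N}{N^{1/12}}\Big).
\end{equation}
For the largest admissible $m$, \eqref{eq:eigrate} holds with $N^{1/2}$ in place
of $N^{1/12}$.
\end{thm}

\begin{cor}\label{cor:eig}
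For all $N\ge2$, $d\ge1$ and $\varepsilon>0$,
\[
\PP\big(|\lambda_2(\cE)|\ge\rho_d(1+\varepsilon)\big)
\le5N^7(1+\varepsilon)^{2-N^{1/2}}.
\]
\end{cor}

The same expansion controls the second singular value. Here $d=1$ has to be
excluded, since then $\cE$ is unitary while $\sigma_d=0$.

\begin{thm}\label{thm:sing}
For all $N\ge2$, $d\ge2$ and all integers $1\le p\le\max(1,\frac12N^{1/8})$,
\begin{equation}\label{eq:singmoment}
\EE\big(s_2(\cE)^{2p}\big)\le6N^2\sigma_d^{2p}.
\end{equation}
In particular,
\[
\EE\big(s_2(\cE)\big)\le\sigma_d\Big(1+c\,\frac{\ln N}{N^{1/8}}\Big).
\]
\end{thm}

\begin{cor}\label{cor:sing}
For all $N\ge2$, $d\ge2$ and $\varepsilon>0$,
\[
\PP\big(s_2(\cE)\ge\sigma_d(1+\varepsilon)\big)
\le6N^2(1+\varepsilon)^{2-N^{1/8}}.
\]
\end{cor}

These four statements imply, in order, Theorem 1.6, Corollary 1.7, Theorem 1.9
and Corollary 1.10 of \cite{Tim24}. We do not revisit the deterministic lower
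bounds of that paper, nor its Proposition 1.8 on intermediate powers of $\cE$.
The only result we import is the Weingarten integration formula. The proof of
Theorem \ref{thm:eig} is complete at the end of Section \ref{sec:eig}.

\section{Trace method and Weingarten formula}

\subsection{Strategy}

Given signs $\epsilon\in\{+,-\}^n$ and a \emph{word} $w=(w_1,\dots,w_n)$ of
positive integers, put
\[
\cU(w):=U(w_1)^{\epsilon_1}\cdots U(w_n)^{\epsilon_n},\qquad
\varphi(w):=\EE|\Tr\cU(w)|^2-1 .
\]
A Haar distributed unitary $V$ satisfies $\EE|\Tr V|^2=1$. If a letter occurs
exactly once in $w$, then $\cU(w)$ is Haar distributed. Thus
\begin{equation}\label{eq:single}
\varphi(w)=0\quad\text{whenever some letter occurs exactly once in }w.
\end{equation}

Both $\cE$ and $\cE^*$ are contractions that fix $\Id$, so they preserve the
traceless matrices. On that subspace, $\cE$ has spectral radius
$|\lambda_2(\cE)|$ and $\cE^m$ has norm $s_2(\cE^m)$. Therefore
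\begin{equation}\label{eq:radius}
|\lambda_2(\cE)|^m\le s_2(\cE^m).
\end{equation}
The map $M\mapsto VMV^*$ has trace $|\Tr V|^2$. Expanding the traces of the
positive operators $\cE^{*m}\cE^m$ and $(\cE^*\cE)^p$, and removing the
eigenvalue $1$, we get
\begin{align}
\EE\big(s_2(\cE^m)^2\big)&\le d^{-2m}\sum_{w\in[d]^{2m}}\varphi(w)
&&\text{with }\epsilon=(\underbrace{+,\dots,+}_m,\underbrace{-,\dots,-}_m),
\label{eq:trace1}\\
\EE\big(s_2(\cE)^{2p}\big)&\le d^{-2p}\sum_{w\in[d]^{2p}}\varphi(w)
&&\text{with }\epsilon=(+,-,\dots,+,-).\label{eq:trace2}
\end{align}
For $m=p=1$, both right-hand sides equal $(N^2-1)/d$ by \eqref{eq:single}. As
$1/d\le\sigma_d^2$ when $d\ge2$, this settles \eqref{eq:eigmoment} for $m=1$ and
\eqref{eq:singmoment} for $p=1$. In proving these two inequalities we may
therefore assume $2m\le N^{1/2}$ and $2p\le N^{1/8}$.

\subsection{Overview of the proofs}

We expand $\EE|\Tr\cU(w)|^2$ as a series indexed by finite sequences of
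permutations of $[n]$ that preserve $w$. The weight of a sequence depends
neither on $w$ nor on $d$. The sequences with a common fixed point contribute
exactly $1$, and each of the others preserves at most $d^{n/2}$ words of
$[d]^n$. It then suffices to bound the sum of the absolute values of the weights
by a power of $N$. This works because a weight is small unless the first
permutation almost commutes with a given permutation having one or two cycles.

The plan of isolating the contribution $1$ and gaining a square root in the
number of words is due to Hastings, and Lemma \ref{lem:cancel} is a version of
his \emph{rung cancellation} \cite[Section II.F]{Has07}. A related cancellation
underlies the centered Weingarten calculus of \cite{BC24}. In
\cite{Has07,Tim24} the terms of the series are produced by a recursive algorithm
whose course depends on the word. One has to follow each matrix through the
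iterations, prove convergence, match the terms produced by different words, and
enumerate the possible histories. Here the terms are explicit from the start,
and all summations over them reduce to Lemma \ref{lem:sums}.

The tools are standard. The expansion of the Weingarten function over products
of non-identity permutations goes back to Collins \cite{Col03}, and the bound on
row sums that makes it converge can be found in Harrow \cite[Lemma 1]{Har23}.
For the use of the Weingarten formula on traces of words, see Magee and Puder
\cite{MP15} and the references therein.

\subsection{Weingarten formula}

For a word $w$ of length $n$, let $H_w:=\{\sigma\in\Sym_n:w\circ\sigma=w\}$, and
let $G_w$ be the matrix $(N^{-\delta(\sigma,\tau)})_{\sigma,\tau\in H_w}$.

\begin{prop}[Weingarten formula]\label{prop:wg}
If $n\le N$, then $G_w$ is invertible, and for all $i,j,i',j'\in[N]^n$,
\[
\EE\prod_{t=1}^nU(w_t)_{i_tj_t}\overline{U(w_t)_{i'_tj'_t}}
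=N^{-n}\sum_{\sigma,\tau\in H_w}
\mathbf 1(i=i'\circ\sigma)\,\mathbf 1(j=j'\circ\tau)\,G_w^{-1}(\sigma,\tau).
\]
\end{prop}

For a constant word this is the usual formula \cite{Col03},
\cite[Corollary 2.4]{CS06}; see \cite{CMN22} for its statement in terms of an
inverse Gram matrix. The general case follows by independence: $H_w$ is a
product of symmetric groups, one for each letter, and $G_w$ is the tensor
product of the corresponding matrices.

\begin{lem}\label{lem:sums}
Let $0<x\le n^{-2}$ and $\gamma,\eta\in\Sym_n$. Then
\begin{gather}
\sum_{\pi\in\Sym_n\setminus\{\id\}}x^{|\pi|}\le\frac23,\qquad
\sum_{r\ge0}\ \sum_{\pi_1,\dots,\pi_r\in\Sym_n\setminus\{\id\}}
x^{|\pi_1|+\dots+|\pi_r|}\le3,\label{eq:geom}\\
\sum_{\sigma\in\Sym_n}x^{|\sigma\gamma\sigma^{-1}\eta|}
\le\frac53\,n^{\cyc(\gamma)}.\label{eq:conj}
\end{gather}
\end{lem}

\begin{proof}
The classical generating function of permutations by number of cycles gives
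\[
\sum_{\pi\in\Sym_n}x^{|\pi|}=\prod_{k=1}^{n-1}(1+kx)\le e^{n^2x/2}
\le\sqrt e<\frac53 .
\]
This proves \eqref{eq:geom}, since $\sum_{r\ge0}(2/3)^r=3$. For a given
$\gamma'$, a solution $\sigma$ of $\sigma\gamma=\gamma'\sigma$ is determined by
its value at one point of each cycle of $\gamma$. So the map
$\sigma\mapsto\sigma\gamma\sigma^{-1}\eta$ takes each value at most
$n^{\cyc(\gamma)}$ times, and \eqref{eq:conj} follows.
\end{proof}

\section{Computation of the expected traces}

In this section we fix $n\le N^{1/2}$ and $\epsilon\in\{+,-\}^n$. Let us expand
$\Tr\cU(w)$ and its complex conjugate in matrix entries. Position $t$
contributes one entry $U(w_t)_{i_tj_t}$ and one entry
$\overline{U(w_t)_{i'_tj'_t}}$. The first comes from the trace and the second
from its conjugate if $\epsilon_t=+$, and conversely if $\epsilon_t=-$. Thus
\begin{equation}\label{eq:entries}
|\Tr\cU(w)|^2=\sum_{(i,j,i',j')\in I}\
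\prod_{t=1}^nU(w_t)_{i_tj_t}\overline{U(w_t)_{i'_tj'_t}},
\end{equation}
where $I\subset([N]^n)^4$ is defined by two equations for each $t$ modulo $n$:
\begin{equation}\label{eq:table}
\begin{array}{c|cccc}
(\epsilon_t,\epsilon_{t+1})&(+,+)&(-,-)&(+,-)&(-,+)\\ \hline
&j_t=i_{t+1}&i_t=j_{t+1}&j_t=j'_{t+1}&i_t=i'_{t+1}\\
&j'_t=i'_{t+1}&i'_t=j'_{t+1}&j'_t=j_{t+1}&i'_t=i_{t+1}
\end{array}
\end{equation}
For $\sigma,\tau\in\Sym_n$ we set
\[
L(\sigma,\tau):=N^{-n}\,
\#\{(i,j,i',j')\in I:\ i=i'\circ\sigma,\ j=j'\circ\tau\}.
\]

\begin{defi}
A \textbf{chain} is a sequence $C=(\tau_0,\dots,\tau_r)$ in $\Sym_n$, with
$r\ge0$, whose \textbf{steps} $\pi_b:=\tau_{b-1}\tau_b^{-1}$, $b\in[r]$, all
differ from the identity. Its \textbf{weight} is
\[
W(C):=(-1)^r\,N^{-|\pi_1|-\dots-|\pi_r|}\,L(\tau_0,\tau_r).
\]
We put $\Fix(C):=\bigcap_{b=0}^r\Fix(\tau_b)$. The \textbf{orbits} of $C$ are
the orbits in $[n]$ of the group generated by $\tau_0,\dots,\tau_r$.
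\end{defi}

A chain is determined by $\tau_0$ and its steps, and
$\tau_0\tau_r^{-1}=\pi_1\cdots\pi_r$. We write $C\subset H_w$ when every
$\tau_b$ lies in $H_w$, which means that $w$ is constant on each orbit of $C$.
If $\Fix(C)=\emptyset$, then $C$ has at most $n/2$ orbits.

\begin{lem}\label{lem:cancel}
For every word $w$ of length $n\le N^{1/2}$, we have the absolutely convergent
expansion
\[
\varphi(w)=\sum_{C\subset H_w,\ \Fix(C)=\emptyset}W(C).
\]
\end{lem}

\begin{proof}
Write $G_w=\Id+K$. The matrix $K$ has nonnegative entries and zero diagonal, and
its row sums are at most $2/3$ by \eqref{eq:geom}. So
$G_w^{-1}=\sum_{r\ge0}(-K)^r$ converges absolutely. By \eqref{eq:entries} and
Proposition \ref{prop:wg},
\begin{equation}\label{eq:chains}
1+\varphi(w)=\sum_{\sigma,\tau\in H_w}L(\sigma,\tau)\,G_w^{-1}(\sigma,\tau)
=\sum_{C\subset H_w}W(C).
\end{equation}
For $A\subset[n]$, let $w^A$ be obtained from $w$ by putting distinct new
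letters at the positions in $A$. Then $C\subset H_{w^A}$ if and only if
$C\subset H_w$ and $A\subset\Fix(C)$. Since the weights do not depend on the
word, inclusion--exclusion and \eqref{eq:chains} give
\[
\sum_{C\subset H_w,\ \Fix(C)=\emptyset}W(C)
=\sum_{A\subset[n]}(-1)^{\#A}\big(1+\varphi(w^A)\big).
\]
The constants $1$ cancel, and $\varphi(w^A)=0$ for $A\ne\emptyset$ by
\eqref{eq:single}. Only $\varphi(w)$ remains.
\end{proof}

\section{Proof of Theorem \ref{thm:eig} and Corollary \ref{cor:eig}}
\label{sec:eig}

Let $n=2m\le N^{1/2}$, take the signs of \eqref{eq:trace1}, and let $\gamma$ be
the $n$-cycle
\[
\gamma:=(1,\,2,\dots,m,\,2m,\,2m-1,\dots,m+1).
\]

\begin{lem}\label{lem:block}
For all $\sigma,\tau\in\Sym_n$ we have
$L(\sigma,\tau)\le N^{6-|\sigma\gamma\tau^{-1}\gamma^{-1}|}$.
\end{lem}

\begin{proof}
Consider $(i,j,i',j')$ counted by $L(\sigma,\tau)$. The first two columns of
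\eqref{eq:table} say that $j_t=i_{\gamma(t)}$ and $j'_t=i'_{\gamma(t)}$ for
$t\notin\{m,m+1\}$. Hence the quadruple is determined by $i'$, $j'_m$ and
$j'_{m+1}$. Moreover, if neither $t$ nor $\tau(t)$ lies in $\{m,m+1\}$, then
\[
i'_{\sigma\gamma(t)}=i_{\gamma(t)}=j_t=j'_{\tau(t)}=i'_{\gamma\tau(t)}.
\]
With $\omega=\sigma\gamma\tau^{-1}\gamma^{-1}$, this means that
$i'_{\omega(u)}=i'_u$ for all but at most four values of $u$. Cutting the cycles
of $\omega$ at these places leaves at most $\cyc(\omega)+4$ pieces, and $i'$ is
constant on each piece. So there are at most $N^{\cyc(\omega)+6}$ quadruples.
\end{proof}

Fix the steps $\pi_1,\dots,\pi_r$ of a chain, and let $\pi$ be their product, so
that $\tau_r^{-1}=\tau_0^{-1}\pi$. By Lemma \ref{lem:block},
\[
|W(C)|\le N^6\,N^{-|\tau_0\gamma\tau_0^{-1}\pi\gamma^{-1}|}\,
N^{-|\pi_1|-\dots-|\pi_r|}.
\]
Summing over $\tau_0$ with \eqref{eq:conj}, and then over the steps with
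\eqref{eq:geom}, we obtain
\[
\sum_C|W(C)|\le N^6\cdot\tfrac53n\cdot3\le5N^7 .
\]
A chain with $\Fix(C)=\emptyset$ satisfies $C\subset H_w$ for at most $d^m$
words $w\in[d]^{2m}$. Hence \eqref{eq:trace1} and Lemma \ref{lem:cancel} yield
\[
\EE\big(s_2(\cE^m)^2\big)\le d^{-2m}\,d^m\sum_C|W(C)|\le5N^7\rho_d^{2m},
\]
which is \eqref{eq:eigmoment}.

Now let $m$ be any integer allowed in the theorem. By \eqref{eq:radius},
Jensen's inequality and $5N^7\le N^{10}$,
\[
\EE\big(|\lambda_2(\cE)|\big)\le\Big(\EE\big(s_2(\cE^m)^2\big)\Big)^{1/2m}
\le\rho_d\,e^{5\ln(N)/m}.
\]
The value $m=\lfloor N^{1/12}\rfloor$ is admissible and is at least
$\frac12N^{1/12}$. The largest admissible $m$ is at least $\frac14N^{1/2}$. In
both cases $\ln(N)/m$ is bounded by a numerical constant, so the exponential is
$1+O(\ln(N)/m)$. This proves Theorem \ref{thm:eig}. The largest admissible $m$
also satisfies $2m\ge N^{1/2}-2$, so Corollary \ref{cor:eig} follows from
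\eqref{eq:radius}, \eqref{eq:eigmoment} and Markov's inequality. \qed

\section{Proof of Theorem \ref{thm:sing} and Corollary \ref{cor:sing}}

In this section $d\ge2$, all words have even length, and the signs alternate as
in \eqref{eq:trace2}. Two equal adjacent letters now cancel in $\cU(w)$. We call
a word of length $n$ \emph{reduced} if $w_t\ne w_{t+1}$ for $1\le t<n$. For
$n=2k\ge2$ put
\[
\alpha:=(2,3)(4,5)\cdots(n,1),\qquad\beta:=(1,2)(3,4)\cdots(n-1,n),\qquad
\gamma:=\alpha\beta .
\]
The permutation $\gamma$ has two cycles, formed by the odd and by the even
positions.

\begin{lem}\label{lem:alt}
If $w$ is reduced of length $n$ and $\sigma,\tau\in H_w$, then
\[
L(\sigma,\tau)\le
N^{1+\frac12\delta(\sigma,\tau)-\frac14|\sigma\gamma\sigma^{-1}\gamma^{-1}|}.
\]
\end{lem}

\begin{proof}
The last two columns of \eqref{eq:table} say that $j=j'\circ\beta$ and
$i=i'\circ\alpha$. Hence
\[
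L(\sigma,\tau)=N^{\cyc(\sigma\alpha)+\cyc(\tau\beta)-n}.
\]
Every $\pi\in\Sym_n$ satisfies
\[
4\cyc(\pi)\le n+\cyc(\pi^2)+2\,\#\Fix(\pi)=2n-|\pi^2|+2\,\#\Fix(\pi),
\]
because a cycle of length $1$, $2$ or $\ell\ge3$ contributes respectively
$1+1+2$, $2+2$ or at least $\ell+1$ to the middle expression. If
$\sigma\alpha(t)=t$, then $w_{\alpha(t)}=w_t$, which forces $t\in\{1,n\}$ since
$w$ is reduced. For the same reason $\tau\beta$ has no fixed point. Therefore
\[
\cyc(\sigma\alpha)+\cyc(\tau\beta)-n
\le1-\tfrac14\big(|(\sigma\alpha)^2|+|(\tau\beta)^2|\big).
\]
Finally, $\sigma\gamma\sigma^{-1}=(\sigma\alpha\sigma)(\sigma\beta\sigma)^{-1}$
and $\gamma=\alpha\beta^{-1}$. The invariance of $\delta$ and the triangle
inequality give
\begin{align*}
|\sigma\gamma\sigma^{-1}\gamma^{-1}|
&\le\delta(\sigma\alpha\sigma,\alpha)+\delta(\sigma\beta\sigma,\beta)\\
&\le\delta(\sigma\alpha\sigma,\alpha)+\delta(\tau\beta\tau,\beta)
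+2\delta(\sigma,\tau)
=|(\sigma\alpha)^2|+|(\tau\beta)^2|+2\delta(\sigma,\tau).
\end{align*}
The lemma follows by combining the last two displays.
\end{proof}

\begin{lem}\label{lem:reduced}
If $2\le2k\le N^{1/8}$, then
\[
\sum_{w\in[d]^{2k}\ \mathrm{reduced}}|\varphi(w)|\le40k^2N(d-1)^k .
\]
\end{lem}

\begin{proof}
Let $n=2k$, and consider the chains that lie in $H_w$ for at least one reduced
word $w$. As $\delta(\tau_0,\tau_r)\le|\pi_1|+\dots+|\pi_r|$, Lemma
\ref{lem:alt} gives, for each of them,
\[
|W(C)|\le N\cdot N^{-\frac14|\tau_0\gamma\tau_0^{-1}\gamma^{-1}|}\,
N^{-\frac12(|\pi_1|+\dots+|\pi_r|)}.
\]
By \eqref{eq:conj} with $x=N^{-1/4}$ and \eqref{eq:geom} with $x=N^{-1/2}$, the
sum of $|W(C)|$ over these chains is at most $N\cdot\frac53n^2\cdot3=20k^2N$.

Fix $C$ with $\Fix(C)=\emptyset$. To choose a reduced word that is constant on
the orbits of $C$, assign letters to the orbits in the order of their smallest
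elements. An orbit with smallest element $t>1$ must avoid the letter $w_{t-1}$,
which has already been chosen. There are at most $k$ orbits, hence at most
$d(d-1)^{k-1}\le2(d-1)^k$ such words. We conclude with Lemma \ref{lem:cancel}.
\end{proof}

It remains to pass from reduced words to all words, by the usual count of walks
on a tree (compare \cite[Section II.B]{Has07}). Label the edges of the rooted
$d$-regular tree by $[d]$, with distinct labels around each vertex. A word
$w\in[d]^{2p}$ describes a walk from the root. The shortest path to its endpoint
spells a reduced word $v$, of length $2k$ say. This word is obtained from $w$ by
deleting pairs of equal adjacent letters, so $\varphi(w)=\varphi(v)$.

Fix $v$, extend its path to an infinite ray, and orient all edges of the tree
towards the end of this ray. Each vertex then has one outgoing edge and $d-1$
incoming edges. A walk of length $2p$ from the root to the endpoint of $v$ makes
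$p+k$ steps along the orientation and $p-k$ against it. So the number of words
$w$ that reduce to $v$ is at most
\[
\binom{2p}{p-k}(d-1)^{p-k}\le4^p(d-1)^{p-k}.
\]
The empty word has $\varphi=N^2-1$. For $2p\le N^{1/8}$, \eqref{eq:trace2} and
Lemma \ref{lem:reduced} therefore give
\[
\EE\big(s_2(\cE)^{2p}\big)
\le\frac{4^p(d-1)^p}{d^{2p}}\Big(N^2+\sum_{k=1}^p40k^2N\Big)
\le\sigma_d^{2p}\,(N^2+40p^3N)\le6N^2\sigma_d^{2p},
\]
which is \eqref{eq:singmoment}.

The largest $p$ allowed in the theorem satisfies $p\ge\frac14N^{1/8}$ and
$2p\ge N^{1/8}-2$. With this choice, Jensen's inequality gives
\[
\EE\big(s_2(\cE)\big)\le\sigma_d\,(6N^2)^{1/2p}
\le\sigma_d\Big(1+c\,\frac{\ln N}{N^{1/8}}\Big),
\]
and Markov's inequality gives Corollary \ref{cor:sing}. \qed

\end{document}
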